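# Sparse HSIC Regression under Bounded Pairwise Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for high-dimensional feature selection usually rest on conditions that involve many features at once, such as restricted eigenvalues. The minimum redundancy maximum relevance (mRMR) principle looks at pairs only. In this paper, we show that pairs are enough for its continuous version, the sparse Hilbert–Schmidt Independence Criterion (SpHSIC) regression. Suppose that the $d$ features are continuous and that their pairwise mutual informations are bounded by a constant, however large. Then two convex programs return the oracle estimator, and hence the exact support, from $O(\log d)$ observations. No eigenvalue condition is imposed on the HSIC matrix, whose restricted eigenvalue may tend to zero. We also show that Shannon's mutual information is the borderline case. For the Laplace, Matérn and distance kernels, a bound on the Rényi information of any order $\alpha>1$ gives a sample size polynomial in the sparsity $s$. For $\alpha=1$, a sample size exponential in a power of $s$ can be necessary, and for $\alpha<1$ the support need not be identifiable. The Gaussian kernel incurs such an exponential cost even at $\alpha=2$, whatever the estimator.

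## 1 Introduction

Selecting a few relevant features among many is a basic task in statistics and machine learning, and dependence between the features is its main difficulty.

For the Lasso, this dependence is controlled through restricted eigenvalues (Bickel *et al.*, 2009). Some condition of this kind is unavoidable: sparse linear regression is NP-hard (Natarajan, 1995), and the restricted eigenvalue enters conditional lower bounds for polynomial-time sparse estimators (Zhang *et al.*, 2014). The classical pairwise condition is mutual incoherence (Donoho and Elad, 2003). It requires all correlations to be of order $1/s$, where $s$ is the number of active features.

Nonlinear methods inherit these requirements. Sparse additive models use incoherence or compatibility conditions (Ravikumar *et al.*, 2009; Meier *et al.*, 2009), which for Gaussian copulas follow from bounds on the latent correlation matrix (Guo and Zhang, 2022). Marginal screening needs a bound on the largest eigenvalue to keep its output small (Fan and Lv, 2008).

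The mRMR algorithm (Peng *et al.*, 2005) takes a different view and measures redundancy by the mutual information between pairs of features. The HSIC Lasso (Yamada *et al.*, 2014) is a convex relaxation of this idea. Poignard and Yamada (2020) extended it to non-convex penalties under the name SpHSIC. They studied the oracle property of a local minimizer for fixed $d$, and consistency for $d^2=O(n)$. Naylor *et al.* (2025) treat the recovery of zero coefficients for diverging $d$. Both analyses assume that the matrix of pairwise associations is positive definite or has bounded eigenvalues. The theory of a pairwise method thus rests on a joint condition.

In this paper, we remove that condition. Our first contribution is a structural result: a continuous feature that shares bounded information with each of several others, which also share bounded information among themselves, has a kernel feature map that they cannot reproduce additively. Our second contribution is a finite-sample oracle property for a computable SpHSIC estimator, valid for $\log d=o(n)$. Our third contribution is a set of lower bounds for all estimators. The table shows the resulting worst-case factor in front of $\log d$ in the sample size, for coefficients of size polynomial in $1/s$.

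| Bounded pairwise Rényi information | Laplace and Matérn kernels | Gaussian kernel |
|---|---|---|
| $\alpha<1$ | not identifiable | not identifiable |
| $\alpha=1$ (Shannon) | $\exp(s^{\Theta(1)})$ | finite, at least $\exp(c\sqrt s)$ |
| $1<\alpha\le 2$ | $s^{O(1)}$ | $\exp(s^{\Theta(1)})$ |

Several earlier ideas enter the proofs. When pairwise conditional expectations are compact, the additive relations among finitely many variables form a finite-dimensional space (Breiman and Friedman, 1985; Donnell *et al.*, 1994). We make this quantitative and dispense with compactness, which bounded mutual information does not provide. Sign constraints are known to help sparse recovery (Donoho and Tanner, 2005; Meinshausen, 2013; Slawski and Hein, 2013), including for mixtures of positive semidefinite matrices (Jaensch and Jung, 2020). Those works assume a joint condition on the design or verify one for specific ensembles. Finally, the use of a projection as a certificate is standard in trace minimization (Recht *et al.*, 2010).

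## 2 Preliminaries

### 2.1 Problem formulation

We observe $n$ independent copies of $(X,Y)$, where $X=(X^{(1)},\dots,X^{(d)})$. All variables take values in standard Borel spaces, and $(X',Y')$ denotes an independent copy. Feature $k$ has law $\pi_k$ and kernel $\psi_k$, and the output has kernel $\phi$.

**Assumption 1.** *The kernels are measurable and positive semidefinite, have separable reproducing kernel Hilbert spaces (RKHS), and are at most one on the diagonal.*

### 2.2 Measures of redundancy

Let $\ell_{jk}$ be the density of the law of $(X^{(j)},X^{(k)})$ with respect to $\pi_j\otimes\pi_k$. If that law has a singular part, we set $\ell_{jk}=\infty$ on a $\pi_j\otimes\pi_k$-null set carrying it. The Shannon and Rényi informations are

$$I_1(j,k)=\mathbb E\log\ell_{jk},\qquad I_\alpha(j,k)=\frac{1}{\alpha-1}\log\mathbb E\,\ell_{jk}^{\alpha-1},$$

with expectations under the joint law. They are nondecreasing in $\alpha$. A Gaussian copula with correlation $r$ has $I_2=-\log(1-r^2)$.

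For a set $T$ of $t$ features, define the *redundancy level*

$$R(T)=\min\{R\ge1:\ \mathbb P(\ell_{jk}\le R\text{ for all }j\ne k\text{ in }T)\ge 3/4\}.$$

If $I_\alpha\le\kappa$ for all pairs in $T$, then

$$R(T)\le e^{2t^2(\kappa+1)}\ \ (\alpha=1),\qquad R(T)\le e^\kappa(2t^2)^{1/(\alpha-1)}\ \ (\alpha>1).\tag{1}$$

Indeed, by Markov's inequality each of the at most $t^2/2$ pairs exceeds the stated level with probability at most $1/(2t^2)$. For $\alpha=1$, we use $\mathbb E(\log\ell_{jk})_+\le I_1(j,k)+1/e$.

### 2.3 Hilbert–Schmidt independence criterion

Let $\Phi_k=\psi_k(X^{(k)},\cdot)-\mathbb E\psi_k(X^{(k)},\cdot)$ and $\bar\psi_k=\langle\Phi_k,\Phi_k'\rangle$, and define $\bar\phi$ in the same way from $Y$. The HSIC values (Gretton *et al.*, 2005) are

$$H_{jk}=\mathbb E[\bar\psi_j\bar\psi_k],\qquad b_j=\mathbb E[\bar\psi_j\bar\phi].$$

Let $C_k$ be the integral operator on $L^2(\mathbb P_X)$ with kernel $\bar\psi_k$. It is positive semidefinite, its range consists of functions of $X^{(k)}$, and

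$$H_{jk}=\operatorname{tr}(C_jC_k),\qquad w_k:=\operatorname{tr}C_k=\mathbb E\|\Phi_k\|^2\le1 .$$

With centered Gram matrices $\bar K^{(k)}$ and $\bar L$, the empirical versions are

$$\hat H_{jk}=n^{-2}\operatorname{tr}(\bar K^{(j)}\bar K^{(k)}),\qquad \hat b_j=n^{-2}\operatorname{tr}(\bar K^{(j)}\bar L),\qquad \hat w_j=n^{-1}\operatorname{tr}\bar K^{(j)}.$$

## 3 SpHSIC Regression

SpHSIC regresses the output Gram matrix on the input Gram matrices. In population form, the model is

$$\mathbb E[\bar\phi\mid X,X']=\sum_{k=1}^d\theta_{0,k}\bar\psi_k,\qquad\theta_0\in\mathbb R_+^d,\tag{2}$$

and the loss is

$$\mathbb G_n(\theta)=\frac1{2n^2}\Big\|\bar L-\sum_k\theta_k\bar K^{(k)}\Big\|_F^2=\tfrac12\theta^\top\hat H\theta-\hat b^\top\theta+\text{const}.$$

We do not require (2) to hold. The target only has to be an approximate stationary point of the population loss.

**Assumption 2.** *The vector $\theta_0\in\mathbb R^d_+$ has support $\mathcal A$ of size $1\le s<d$. For some $\eta\ge0$,*

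$$|(H\theta_0-b)_k|\le\eta\quad(k\in\mathcal A),\qquad (H\theta_0-b)_j\ge-\eta\quad(j\notin\mathcal A).$$

A sparse minimizer of the population loss over $\mathbb R_+^d$ satisfies this with $\eta=0$. The assumption also covers a minimizer from which coordinates of total mass $\eta$ have been deleted, and the case where (2) holds up to an error $\eta$ in $L^2$.

We estimate $\theta_0$ by two convex programs:

$$\hat\theta^{\rm L}\in\underset{\theta\in\mathbb R_+^d}{\operatorname{argmin}}\Big\{\mathbb G_n(\theta)+\lambda\sum_k\hat w_k\theta_k\Big\},\qquad
\hat\theta\in\underset{\theta\in\mathbb R_+^d}{\operatorname{argmin}}\Big\{\mathbb G_n(\theta)+\sum_k\varphi'_\mu(\hat\theta^{\rm L}_k)\theta_k\Big\}.$$

The first is the HSIC Lasso, weighted so that it penalizes the trace of the fitted Gram matrix. The second is one step of the local linear approximation (Zou and Li, 2008) for the SCAD or MCP penalty $\varphi_\mu$ (Fan and Li, 2001; Zhang, 2010), with shape parameter $a>1$. We use only that $\varphi'_\mu\ge 3\mu/4$ on $[0,\mu/4]$ and $\varphi'_\mu=0$ on $[a\mu,\infty)$.

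The *oracle estimator* $\tilde\theta$ minimizes $\mathbb G_n$ over nonnegative vectors supported on $\mathcal A$.

## 4 Theoretical Analysis

This section states the results. The proofs are in the Appendix.

### 4.1 From pairwise to joint non-redundancy

We measure the distance of a kernel from finite rank by

$$\rho_k(m)=\inf_{V,\pi'}\int\operatorname{dist}^2(\psi_k(x,\cdot),V)\,d\pi'(x).$$

Here $V$ ranges over subspaces of the RKHS of dimension at most $m$, and $\pi'$ over measures $\pi'\le\pi_k$ of mass at least $1/2$. This quantity involves one feature only.

**Proposition 4.1.** *Let $m\ge1$.*

*(a) If $\pi_k$ has no atoms and $\psi_k$ is strictly positive definite, then $\rho_k(m)>0$.*

*(b) If $\pi_k$ has a density at most $D$ on $\mathbb R$ and $\psi_k(x,x')=\int e^{i\omega(x-x')}\hat\psi(\omega)\,d\omega$, then*
$$\rho_k(m)\ge3Dm\inf_{|\omega|\le48Dm}\hat\psi(\omega).$$

*(c) If $\pi_k$ has a density at most $D$ on $[0,1]$ and $\psi_k(x,x')=\min(x,x')$, then $\rho_k(m)\ge1/(256Dm)$.*

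We call the kernel in (c) the distance kernel, because its HSIC is proportional to the squared distance covariance (Sejdinovic *et al.*, 2013).

**Theorem 4.2.** *Under Assumption 1, let $T$ be a set of $t\ge2$ features with $R(T)<\infty$, and let $k\in T$. Let $Q$ be the orthogonal projection in $L^2(\mathbb P_X)$ onto the orthogonal complement of all sums $\sum_{j\in T\setminus\{k\}}f_j(X^{(j)})$ with $f_j\in L^2(\pi_j)$. Then*

$$\operatorname{tr}(QC_k)\ge\tfrac12\,\rho_k\big(\lfloor16t^3R(T)\rfloor\big).$$

**Remark.** Since $QC_j=0$ for the other features in $T$, the operators $C_j$ are linearly independent. Hence $H$ is positive definite whenever the kernels are strictly positive definite, the marginals have no atoms, and every pair has a density with respect to the product of its marginals. In that case, the condition on the Hessian in Assumption 5 of Poignard and Yamada (2020) holds automatically.

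For a bound that does not depend on $d$, we apply the theorem to sets of size $s+1$.

**Assumption 3.** *The level $R=\max_{j\notin\mathcal A}R(\mathcal A\cup\{j\})$ is finite, and*
$$\tau=\tfrac12\min_{j\le d}\rho_j\big(\lfloor16(s+1)^3R\rfloor\big)>0 .$$

No restriction is placed on pairs of inactive features, which may even be duplicates. Let $M\ge1$ be the least integer such that, for every $k\in\mathcal A$, the eigenvalues of $C_k$ after the $M$ largest sum to at most $\tau^2/(4s)$. Set

$$\Lambda=6s/\tau^2,\qquad\Gamma=12s^2M/\tau^2 .$$

**Theorem 4.3.** *Under Assumptions 1 and 3, every $u\in\mathbb R^d$ that is nonnegative outside $\mathcal A$ satisfies*

$$\|u\|_1\le\Lambda\Big(w^\top u+2\sqrt{sM\,u^\top Hu}\Big).\tag{3}$$

*If $u$ vanishes outside $\mathcal A$, then also $u^\top Hu\ge(3/\Gamma)\|u\|_1^2$.*

**Remark.** Many inactive features together can imitate an active one arbitrarily well, as Section 5.1 shows. Inequality (3) says that any such imitation has a strictly larger trace. This is why we penalize the trace and keep the sign constraint.

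### 4.2 Oracle property

Let $\theta_{\min}=\min_{k\in\mathcal A}\theta_{0,k}$. For $\delta\in(0,1)$, put

$$\varepsilon=18\sqrt{\frac{\log((d+2)/\delta)}{n}},\qquad\xi=(1+\|\theta_0\|_1)\,\varepsilon+\eta .$$

**Theorem 4.4.** *Under Assumptions 1–3, suppose that $6\Lambda\xi\le\lambda<1/\Gamma$. With probability at least $1-\delta$, both of the following hold.*

*(a) $\|\hat\theta^{\rm L}-\theta_0\|_1\le\Gamma\lambda$.*

*(b) If $4\Gamma\lambda\le\mu\le\theta_{\min}/(a+1)$, then $\hat\theta$ is unique, equals the oracle estimator $\tilde\theta$, and has support $\mathcal A$.*

**Corollary 4.5.** *Suppose that Assumptions 1 and 2 hold with $\eta=0$. Suppose also that, for some $\alpha\ge1$, we have $I_\alpha(j,k)\le\kappa$ for all $k\in\mathcal A$ and $j\ne k$. In each of the cases below, suitable $\lambda$ and $\mu$ give $\hat\theta=\tilde\theta$ and $\operatorname{supp}\hat\theta=\mathcal A$ with probability at least $1-\delta$, provided that*

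$$n\ge N\,\frac{(1+\|\theta_0\|_1)^2}{\min(1,\theta_{\min})^2}\,\log\frac{d+2}{\delta}.$$

*(a) The features share a marginal without atoms and a strictly positive definite kernel. Then $N$ depends only on $s$, $\kappa$, $a$, the marginal and the kernel.*

*(b) The features are real, with densities and first absolute moments at most $D$. They share a Laplace or Matérn kernel, or lie in $[0,1]$ and use the distance kernel. Then*
$$N\le C(se^\kappa)^C\ \text{ if }\alpha>1,\qquad N\le e^{Cs^2(\kappa+1)}\ \text{ if }\alpha=1 .$$

*(c) The features are as in (b) and share a Gaussian kernel. Then $N$ does not depend on $d$, and $N\le\exp(C(se^\kappa)^C)$ if $\alpha>1$.*

*The constant $C$ depends only on $D$, $\alpha$, $a$ and the kernel.*

**Remark.** The informations never have to be estimated. For fixed $s$, $\kappa$ and nonzero coefficients, the choices $\lambda=(\log d/n)^{1/4}$ and $\mu=\sqrt\lambda$ give $\mathbb P(\hat\theta=\tilde\theta)\to1$ whenever $\log d=o(n)$. Every limit law of the oracle estimator then transfers to $\hat\theta$. The proof also allows $w$ in place of $\hat w$. With a common marginal and kernel, it therefore covers the unweighted HSIC Lasso.

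### 4.3 Lower bounds

The next result shows that the differences between these cases are not artifacts of the estimator or of the proof.

**Theorem 4.6.** *Let all features have the standard normal law and a common continuous translation-invariant kernel with $\psi(x,x)=1$. For every large $s$, and for each item below, there are two laws $\mathbb P_\pm$ of $(X,Y)$ with $d\le2s$ and with the same law of $X$ and the same output kernel. Under both laws, Assumption 1 and model (2) hold, $\|\theta_0\|_1\le1$ and $\theta_{\min}\ge1/(64s^2)$. The two supports are disjoint and have size at most $s$. Let $n_*$ be the least sample size at which some estimator finds the support with probability at least $3/4$ under both laws.*

*(a) All pairs satisfy $I_\alpha\le C_\alpha/\sqrt s$ for every $\alpha\in(0,1)$, and $\mathbb P_+=\mathbb P_-$. Thus $n_*=\infty$.*

*(b) All pairs satisfy $I_1\le1$. If $\psi$ is Hölder continuous, then $n_*\ge\exp(c\sqrt s)$.*

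*(c) All pairs satisfy $I_2\le3$. If $\psi$ is infinitely differentiable, then $n_*$ grows faster than every power of $s$. For a Gaussian kernel, $n_*\ge\exp(cs^{1/25})$.*

*The constant $c>0$ depends only on the kernel.*

**Remark.** In (a), all maximal correlations are at most $4/\sqrt s$ and all normalized HSIC values between distinct features are at most $16/s$. A constant bound on either of these measures therefore cannot replace a bound on mutual information. In all three constructions, $Y$ takes values in the unit ball of a Hilbert space and $\phi$ is the inner product.

## 5 Examples

### 5.1 A vanishing restricted eigenvalue

Use the distance kernel, let $X^{(1)}$ be uniform on $[0,1]$, and let $\mathcal A=\{1\}$. For $j\ge2$, put $t_j=(j-1)/d$. Given $X^{(1)}$, draw the $X^{(j)}$ independently and uniformly from whichever of $[0,t_j]$ and $(t_j,1]$ contains $X^{(1)}$. All marginals are uniform. Each $X^{(j)}$ with $j\ge 2$ depends on the other features through one bit, so all pairs satisfy $I_2\le\log2$, and Corollary 4.5(b) applies.

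Let $g_t=\mathbf 1\{X^{(1)}>t\}-(1-t)$. The mean embeddings of the uniform laws on $[0,t]$ and $(t,1]$ are at squared distance $1/3$. Hence

$$\mathbb E[\bar\psi_j\mid X^{(1)},X'^{(1)}]=\tfrac13g_{t_j}g'_{t_j},\qquad\bar\psi_1=\int_0^1g_tg_t'\,dt .$$

By conditional independence and a Riemann sum, $u=(-1,\frac3{d-1},\dots,\frac3{d-1})$ satisfies $u^\top Hu=O(1/d)$. This vector lies in the usual cone $\|u_{\mathcal A^c}\|_1\le3\|u_{\mathcal A}\|_1$, so the restricted eigenvalue tends to zero.

### 5.2 Singular Gaussian designs

Corollary 4.5 covers every standardized Gaussian design whose correlations are bounded away from $\pm1$, whatever the rank of its covariance matrix. The linear kernel has no such property. For independent standard normal $W_1,W_2$, the features $W_1$, $W_2$ and $(W_1\pm W_2)/\sqrt2$ have $I_2\le\log 2$, yet the linear kernel gives $C_1+C_2=C_3+C_4$.

### 5.3 A multi-label model

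Let the features lie in $[0,1]$ and use the distance kernel. Let $Y\in\{\pm1\}^p$, with $\phi(y,y')=y^\top y'/p$ and

$$\mathbb E[Y_l\mid X]=\frac1s\sum_{k\in\mathcal A}\epsilon_{kl}\mathbf 1\{X^{(k)}>t_{kl}\}.$$

The signs $\epsilon_{kl}$ and thresholds $t_{kl}$ are drawn once, independently and uniformly. Then $\mathbb E[\bar\phi\mid X,X']$ is an average of $p$ independent terms, bounded by one, with mean $s^{-2}\sum_{k\in\mathcal A}\bar\psi_k$. With probability at least $0.99$, Assumption 2 therefore holds with $\theta_{0,k}=s^{-2}$ on $\mathcal A$ and $\eta=10/\sqrt p$. If the marginal densities and the pairwise $I_2$ are bounded, Theorem 4.4 recovers the features that generate the labels, with $p=s^{O(1)}$ and $n=s^{O(1)}\log d$.

## 6 Conclusion

A bound on the pairwise mutual information, the quantity that mRMR penalizes, is enough for the oracle property of SpHSIC regression in ultra-high dimension. Rényi informations of lower order are not enough, and those of higher order give polynomial sample sizes for rough kernels. This provides a worst-case reason to prefer the Laplace or distance kernel to the customary Gaussian one.

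Two limitations remain. Our polynomial exponents are large, and the powers of $s$ in the upper and lower bounds do not match. Moreover, outside model (2) the target is a projection parameter, as in earlier work on SpHSIC, and its support need not be the Markov blanket of $Y$.

## Appendix A: Proofs for Section 4.1

### A.1 Proof of Proposition 4.1

We drop the index $k$. Fix $V$ and $\pi'$ as in the definition of $\rho(m)$, and put $F(x)=\operatorname{dist}^2(\psi(x,\cdot),V)$. If $G$ is the Gram matrix of $r>m$ points, the Eckart–Young theorem gives

$$\sum_{i=1}^rF(x_i)\ge(r-m)\,\lambda_{\min}(G).\tag{4}$$

(a) Take $r=m+1$. Under $\pi^{\otimes r}$ the points are almost surely distinct, so $\lambda_{\min}(G)>0$. Choose $c>0$ with $\pi^{\otimes r}(\lambda_{\min}(G)<c)\le2^{-r-1}$. The measure $\pi'^{\otimes r}\le\pi^{\otimes r}$ has mass at least $2^{-r}$. Integrating (4) against it yields $r\int F\,d\pi'\ge c\,2^{-r-1}$, uniformly in $V$ and $\pi'$.

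(b) Cut the domain into $4m$ consecutive intervals of equal $\pi'$-mass. Each has mass at least $1/(8m)$, hence length at least $\Delta=1/(8Dm)$. In each even-numbered interval, choose a point where $F$ is at most its $\pi'$-average over that interval. These $2m$ points are $\Delta$-separated, and (4) gives

$$\int F\,d\pi'\ge\lambda_{\min}(G)/8 .\tag{5}$$

We bound $\lambda_{\min}(G)$ by the standard band-limited minorant argument (see Schaback, 1995). Let $\Omega=6/\Delta=48Dm$. The function

$$f(x)=\int(1-|\omega|/\Omega)_+e^{i\omega x}\,d\omega$$

satisfies $f(0)=\Omega$ and $0\le f(x)\le4/(\Omega x^2)$. The off-diagonal row sums of its Gram matrix are at most $4\pi^2/(3\Omega\Delta^2)<\Omega/2$, so that matrix dominates $(\Omega/2)I$. Comparing spectral densities gives $\lambda_{\min}(G)\ge(\Omega/2)\inf_{|\omega|\le\Omega}\hat\psi(\omega)$, and (5) concludes.

(c) Use the same points in increasing order and put $x_0=0$, so that $x_i-x_{i-1}\ge\Delta$ for all $i$. For $v\in\mathbb R^{2m}$ and $S_i=\sum_{l\ge i}v_l$,

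$$v^\top Gv=\sum_i(x_i-x_{i-1})S_i^2\ge\Delta\sum_iS_i^2\ge\Delta\|v\|_2^2/4 .$$

Now apply (5). ∎

### A.2 Proof of Theorem 4.2

Write $R=R(T)$.

*Step 1: restriction to an event with well-behaved marginals.* Start from the event that $\ell_{jl}\le R$ for all pairs in $T$. Cycle through $j\in T$ infinitely often. At the turn of $j$, let $E$ be the current event, and consider the density of $\mathbb P(E\cap\{X^{(j)}\in\cdot\})$ with respect to $\pi_j$. Discard those values of $X^{(j)}$, not yet discarded, at which this density is below $1/(4t)$, and remove the corresponding outcomes from $E$.

The sets of values discarded for a given $j$ are disjoint. They therefore cost probability at most $1/(4t)$ in total, and the limiting event $E_\infty$ has probability at least $1/2$.

Let $\mathbb P'$ be the restriction of $\mathbb P$ to $E_\infty$, without normalization, and let $\pi_j'=p_j\pi_j$ be its marginals. The successive densities decrease almost everywhere to $p_j$. A value that is never discarded had density at least $1/(4t)$ at each of its turns. Hence

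$$\pi_j'\le\pi_j,\qquad p_j\ge1/(4t)\quad\pi_j'\text{-almost everywhere}.$$

*Step 2: Hilbert–Schmidt bounds.* Under $\mathbb P'$, the pair $(X^{(j)},X^{(l)})$ has a measure $\mathbb P'_{jl}\le R\,\pi_j\otimes\pi_l$, carried by $\{p_jp_l>0\}$. Its density $g_{jl}$ with respect to $\pi_j'\otimes\pi_l'$ thus satisfies $g_{jl}\le R/(p_jp_l)$, and

$$\int g_{jl}^2\,d\pi_j'\,d\pi_l'=\int g_{jl}\,d\mathbb P'_{jl}\le4tR\int\frac{d\pi_j'}{p_j}\le4tR .$$

*Step 3: approximate additive relations lie near a subspace of bounded dimension.* For $f=(f_j)\in\bigoplus_{j\in T}L^2(\pi_j')$,

$$\int\Big(\sum_jf_j(X^{(j)})\Big)^2d\mathbb P'=\langle f,(I+B)f\rangle ,$$

where $B$ is self-adjoint, has zero diagonal blocks, and has the integral operators with kernels $g_{jl}$ as off-diagonal blocks. Step 2 gives $\|B\|_{\rm HS}^2\le4t^3R$. The span $\mathcal N$ of the eigenvectors of $B$ with eigenvalue below $-1/2$ therefore has dimension at most $m=\lfloor16t^3R\rfloor$. Since $I+B\succeq0$, the quadratic form is at least $\frac12\operatorname{dist}^2(f,\mathcal N)$.

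Let $U\subset L^2(\pi_k')$ be the image of $\mathcal N$ under the $k$-th coordinate map, so that $\dim U\le m$. For all $f_j\in L^2(\pi_j)$, we obtain

$$\mathbb E\Big(\sum_{j\in T}f_j(X^{(j)})\Big)^2\ge\tfrac12\operatorname{dist}^2_{L^2(\pi_k')}(f_k,U).\tag{6}$$

*Step 4: summation over the RKHS.* Let $(e_i)$ be an orthonormal basis of the RKHS of $\psi_k$. Then $C_k=\sum_i\bar e_i\otimes\bar e_i$, where $\bar e_i=e_i(X^{(k)})-\mathbb Ee_i(X^{(k)})$. Because $t\ge2$, the projection $Q$ annihilates constants. Minimizing (6) over the $f_j$ with $j\neq k$ gives

$$\operatorname{tr}(QC_k)=\sum_i\|Q\,e_i(X^{(k)})\|^2\ge\tfrac12\sum_i\operatorname{dist}^2_{L^2(\pi_k')}(e_i,U).$$

Take an orthonormal basis $(v_r)$ of $U$, and put $z_r=\int v_r(x)\psi_k(x,\cdot)\,d\pi_k'(x)$. By Parseval's identity, the last sum equals

$$\int\Big\|\psi_k(x,\cdot)-\sum_rv_r(x)z_r\Big\|^2d\pi_k'(x).$$

This is at least $\rho_k(m)$, since the $z_r$ span at most $m$ dimensions and $\pi_k'\le\pi_k$ has mass at least $1/2$. ∎

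### A.3 Proof of Theorem 4.3

Put $\zeta=\tau^2/(4s)$ and note that $\tau\le1$. Write

$$C_u=\sum_ju_jC_j,\qquad h=\|C_u\|_{\rm HS}=\sqrt{u^\top Hu},\qquad x=\|u_{\mathcal A}\|_1,\qquad y=\|u_{\mathcal A^c}\|_1 .$$

For $k\in\mathcal A$, let $E_k$ be the span of the $M$ leading eigenfunctions of $C_k$, or the whole range if its rank is smaller. Let $\Pi$ be the orthogonal projection onto $\sum_{l\in\mathcal A}E_l$, and $\Pi_k$ the one onto $\sum_{l\in\mathcal A\setminus\{k\}}E_l$. By the definition of $M$,

$$\operatorname{tr}((I-\Pi)C_l)\le\zeta\quad(l\in\mathcal A),\qquad\operatorname{tr}((I-\Pi_k)C_l)\le\zeta\quad(l\in\mathcal A\setminus\{k\}).$$

Each $E_l$ consists of functions of $X^{(l)}$. Theorem 4.2, applied to sets of the form $\mathcal A\cup\{j\}$, therefore gives

$$\operatorname{tr}((I-\Pi)C_j)\ge\tau\quad(j\notin\mathcal A),\qquad\operatorname{tr}((I-\Pi_k)C_k)\ge\tau\quad(k\in\mathcal A).\tag{7}$$

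*Active coordinates.* The operator $W_k=\Pi-\Pi_k$ is a projection of rank at most $M$, so $|\operatorname{tr}(W_kC_u)|\le\sqrt M\,h$. Moreover, $\operatorname{tr}(W_kC_k)\ge\tau-\zeta$, while $\operatorname{tr}(W_kC_l)$ lies in $[0,\zeta]$ for $l\in\mathcal A\setminus\{k\}$ and in $[0,1]$ for $l\notin\mathcal A$. Hence

$$(\tau-\zeta)|u_k|\le\sqrt M\,h+\zeta(x-|u_k|)+y .$$

Summing over $k\in\mathcal A$ and using $s\zeta\le\tau/2$, we get

$$x\le\frac{2s}\tau\big(\sqrt M\,h+y\big).\tag{8}$$

For $y=0$, this is the second claim of the theorem.

*Inactive coordinates.* The rank of $\Pi$ is at most $sM$, and $u_j\ge0$ for $j\notin\mathcal A$. Thus

$$w^\top u=\operatorname{tr}(\Pi C_u)+\sum_ju_j\operatorname{tr}((I-\Pi)C_j)\ge-\sqrt{sM}\,h-\zeta x+\tau y .$$

By (8), $\zeta x\le\frac\tau2(\sqrt M\,h+y)$. It follows that

$$\frac\tau2\big(\sqrt M\,h+y\big)\le w^\top u+\sqrt{sM}\,h+\tau\sqrt M\,h\le w^\top u+2\sqrt{sM}\,h .$$

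Finally, (8) gives $x+y\le(3s/\tau)(\sqrt M\,h+y)$, which proves (3). ∎

## Appendix B: Proofs for Section 4.2

### B.1 Proof of Theorem 4.4

*Concentration.* Let $L=\log((d+2)/\delta)\ge1$. An average of $n$ independent copies of a Hilbert-valued variable of norm at most one has expected distance at most $n^{-1/2}$ from its mean. By McDiarmid's inequality, the distance is at most $3\sqrt{L/n}$ with probability at least $1-e^{-2L}$.

Apply this to the $d+1$ uncentered feature maps, their pairwise tensor products, and the scalars $\psi_j(X^{(j)},X^{(j)})$. There are at most $(d+2)^2$ such averages. With probability at least $1-\delta$, every empirical cross-covariance operator is then within $9\sqrt{L/n}$ of its population version in Hilbert–Schmidt norm. Both operators have norm at most one, and the HSIC is the squared norm. Hence all entries of $\hat H-H$, $\hat b-b$ and $\hat w-w$ are at most $\varepsilon$ in absolute value.

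We work on this event. By Assumption 2,

$$|(\hat H\theta_0-\hat b)_k|\le\xi\quad(k\in\mathcal A),\qquad(\hat H\theta_0-\hat b)_j\ge-\xi\quad(j\notin\mathcal A).\tag{9}$$

*(a)* By (7), $\hat w_j\ge\tau-\varepsilon>0$, so $\hat\theta^{\rm L}$ exists. The vector $u=\hat\theta^{\rm L}-\theta_0$ is nonnegative outside $\mathcal A$. First-order optimality gives $u^\top(\hat H\hat\theta^{\rm L}-\hat b+\lambda\hat w)\le0$, and (9) then gives

$$u^\top\hat Hu+\lambda\hat w^\top u\le\xi\|u\|_1 .\tag{10}$$

Suppose first that $\|u\|_1\le1$, and let $h^2=u^\top Hu$. Since $\lambda\le1$,

$$h^2+\lambda w^\top u\le(\xi+2\varepsilon)\|u\|_1\le\frac{\lambda}{2\Lambda}\|u\|_1 .$$

Bounding $w^\top u$ from below by (3), we find

$$\frac\lambda{2\Lambda}\|u\|_1\le2\lambda\sqrt{sM}\,h-h^2\le sM\lambda^2,$$

that is, $\|u\|_1\le\Gamma\lambda$. If instead $\|u\|_1>1$, then $u/\|u\|_1$ also satisfies (10), because $\hat H\succeq0$. The same argument would give $1\le\Gamma\lambda$, a contradiction.

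*(b)* We follow the argument of Fan *et al.* (2014). For $u$ supported on $\mathcal A$, Theorem 4.3 and $\varepsilon\le1/\Gamma$ give $u^\top\hat Hu\ge(2/\Gamma)\|u\|_1^2$. The oracle estimator is therefore unique. Its optimality and (9) give $u^\top\hat Hu\le\xi\|u\|_1$ for $u=\tilde\theta-\theta_0$, so

$$\|\tilde\theta-\theta_0\|_1\le\Gamma\xi/2\le\mu/4 .$$

In particular, $\tilde\theta$ is positive on $\mathcal A$, and $\nabla\mathbb G_n(\tilde\theta)$ vanishes there. For $j\notin\mathcal A$, (9) and $|\hat H_{jk}|\le1$ give $\nabla_j\mathbb G_n(\tilde\theta)\ge-\xi-\mu/4\ge-\mu/2$.

By (a), $\hat\theta^{\rm L}_k\ge a\mu$ on $\mathcal A$ and $\hat\theta_j^{\rm L}\le\mu/4$ elsewhere. The weights in the second program are thus zero on $\mathcal A$ and at least $3\mu/4$ elsewhere. The gradient of its objective at $\tilde\theta$ is zero on $\mathcal A$ and strictly positive outside. By convexity, $\tilde\theta$ is a minimizer and every minimizer is supported on $\mathcal A$. Every minimizer therefore equals $\tilde\theta$. ∎

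### B.2 Proof of Corollary 4.5

Take $\lambda=6\Lambda\xi$ and $\mu=4\Gamma\lambda$. The conditions of Theorem 4.4 hold once $24(a+1)\Gamma\Lambda\xi\le\min(1,\theta_{\min})$. We may thus take

$$N=(432(a+1)\Gamma\Lambda)^2=C\,s^6M^2\tau^{-8}.$$

Part (a) follows from (1), Proposition 4.1(a), and the fact that the spectrum of $C_k$ depends only on the marginal and the kernel.

The kernels in (b) and (c) satisfy $\|\psi(x,\cdot)-\psi(x',\cdot)\|^2\le C|x-x'|^\gamma$ for some $\gamma\in(0,1]$. Let $V$ be spanned by the feature vectors of $m$ equally spaced points in the part of $[-\sqrt m,\sqrt m]$ that lies in the domain. The eigenvalues of $C_k$ after the $m$ largest sum to at most

$$\mathbb E\operatorname{dist}^2(\Phi_k,V)\le\mathbb E\operatorname{dist}^2(\psi(X^{(k)},\cdot),V)\le Cm^{-\gamma/2}+Dm^{-1/2}.$$

Hence $M\le C(s/\tau^2)^{2/\gamma}$, and $N\le C(s/\tau)^C$.

Laplace and Matérn spectral densities are bounded below by a negative power of $1+|\omega|$, up to a constant. Proposition 4.1 therefore gives $1/\tau\le C(sR)^C$ in case (b). In case (c), it gives $1/\tau\le\exp(C(sR)^C)$. Inserting (1) completes the proof. ∎

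## Appendix C: Proof of Theorem 4.6

Let $\mathcal H$ be the RKHS, let $G$ be standard normal, and put $\Phi(x)=\psi(x,\cdot)-\mathbb E\psi(G,\cdot)$, so that $\|\Phi\|\le2$.

### C.1 Reduction to an exact cancellation

Suppose that $u\ne0$ has $\sum_ju_j=0$, and that a map $\Phi^\circ:\mathbb R\to\mathcal H$ satisfies

$$\sum_ju_j\big\langle\Phi^\circ(X^{(j)}),\Phi^\circ(X'^{(j)})\big\rangle=0\quad\text{for all outcomes of }(X,X').\tag{11}$$

Let $\sigma^2=\mathbb E\|\Phi(G)-\Phi^\circ(G)\|^2$. With $u^\pm$ the positive and negative parts of $u$, define

$$\theta^\pm=\frac{u^\pm}{64\|u^+\|_1},\qquad F_\pm=\Big(\sqrt{\theta^\pm_j}\,\Phi(X^{(j)})\Big)_{j\le d}\in\mathcal H^d .$$

Then $\|F_\pm\|\le1/4$, $\mathbb EF_\pm=0$ and $\langle F_\pm,F_\pm'\rangle=\sum_j\theta_j^\pm\bar\psi_j$. We use the inner product on the unit ball of $\mathcal H^d$ as output kernel.

**Lemma C.1.** *If $\Phi^\circ$ takes values in a finite-dimensional space, there are laws $\mathbb P_\pm$ satisfying (2) with $\theta_0=\theta^\pm$, for which $n_*\ge1/\sigma$.*

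*Proof.* Define $F_\pm^\circ$ in the same way from $\Phi^\circ$. By (11), $F_+^\circ$ and $F_-^\circ$ have the same inner products across outcomes. Their values span finite-dimensional spaces, so an orthogonal map $O$ of $\mathcal H^d$ satisfies $OF_-^\circ=F_+^\circ$. Put $V=OF_--F_+$. Then $\|V\|\le1/2$. Also $\mathbb E\|V\|\le\sigma/4$, because $\mathbb E\|F_\pm-F_\pm^\circ\|^2=\sigma^2/64$.

Under $\mathbb P_+$, let $Y=F_+$. Under $\mathbb P_-$, let $Y=F_++V/(2\|V\|)$ with conditional probability $2\|V\|$ given $X$, and $Y=F_+$ otherwise. In both cases $\|Y\|\le1$. The conditional means are $F_+$ and $OF_-$, so (2) holds with $\theta^+$ and $\theta^-$, respectively.

The total variation distance between the laws of $n$ observations is at most $2n\,\mathbb E\|V\|\le n\sigma/2$. The supports are disjoint, so success probability $3/4$ under both laws requires a distance of at least $1/2$. ∎

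### C.2 Parts (a) and (b)

Choose a prime $q\in[\sqrt s/2,\sqrt s]$. Index the features by the polynomials over $\mathbb F_q$ in

$$\mathcal A_+=\{c_1z+c_0:c_0,c_1\in\mathbb F_q\},\qquad\mathcal A_-=\{z^2+c_1z+c_0:c_0,c_1\in\mathbb F_q\},$$

and let $u=\pm1$ on $\mathcal A_\pm$. These sets are two cosets of a Reed–Solomon code. For $z\ne z'$, the map $f\mapsto(f(z),f(z'))$ is a bijection from each of them onto $\mathbb F_q^2$. Consequently, for all $z,z'$, equal or not, and all functions $g$ on $\mathbb F_q^2$,

$$\sum_fu_f\,g(f(z),f(z'))=0 .\tag{12}$$

Let $Z$ be uniform on $\mathbb F_q$, independent of the variables $W$ introduced below. Two distinct polynomials agree at $Z$ with probability $p\le2/q$.

(a) Let $(W_c)_{c\in\mathbb F_q}$ be independent standard normal variables, and put $X^{(f)}=W_{f(Z)}$. Two features coincide with probability $p$ and are independent otherwise. Thus $I_\alpha=\frac{\alpha}{1-\alpha}\log\frac1{1-p}$ for $\alpha<1$, the maximal correlation is $p$, and the normalized HSIC is $p^2$. By (12), identity (11) holds with $\Phi^\circ=\Phi$. The single output $Y=F_+$ therefore satisfies (2) with both $\theta^+$ and $\theta^-$.

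(b) Cut the line into $J=\lfloor e^{q/2}\rfloor$ intervals of equal normal probability. Let the $W_c$ be independent and uniform on these intervals. Given $(Z,W)$, draw the $X^{(f)}$ independently from the normal law conditioned on the interval $W_{f(Z)}$.

Each feature is standard normal and independent of $Z$. The mutual information of a pair is therefore at most its conditional mutual information given $Z$, which is $p\log J\le1$.

Let $\Phi^\circ(x)$ be the conditional mean of $\Phi(G)$ on the interval containing $x$. Then (12) gives (11). The $J-2$ bounded intervals have total length at most $2\sqrt{2\log J}$, and the two unbounded ones have total probability $2/J$. If $\psi$ is Hölder of order $\gamma\le1$, Jensen's inequality gives

$$\sigma^2\le C\big(\sqrt{\log J}/J\big)^\gamma+C/J\le CJ^{-\gamma/2}.$$

Lemma C.1 yields $n_*\ge\exp(c\sqrt s)$.

### C.3 Part (c)

Choose an odd prime $q\in[s^{1/5}/2,s^{1/5}]$. Index the features by all $q^5$ polynomials $f(z)=\sum_{i=0}^4f_iz^i$ over $\mathbb F_q$. With $Z$ uniform on $\mathbb F_q$ and independent standard normal variables $W_{c,i},\widetilde W_{c,i}$, put

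$$X^{(f)}=\frac1{\sqrt5}\sum_{i=0}^4\Big(W_{f(Z),i}\cos\frac{2\pi f_i}q+\widetilde W_{f(Z),i}\sin\frac{2\pi f_i}q\Big).$$

*Redundancy.* Given $Z$, each feature is standard normal. Two features $f\ne g$ are conditionally independent unless $f(Z)=g(Z)$, an event of probability $p\le4/q$. On that event they are jointly normal, with correlation

$$r=\frac15\sum_{i=0}^4\cos\frac{2\pi(f_i-g_i)}q .$$

We have $-\cos(\pi/q)\le r\le1-(1-\cos(2\pi/q))/5$, and hence $1-r^2\ge q^{-2}$. It follows that

$$e^{I_2(f,g)}=1+\frac{p^2r^2}{1-r^2}\le17<e^3 .$$

*Cancellation.* Let $m$ be the largest integer with $(4m+1)^5<q$, so that $m\ge cs^{1/25}$. Write $v_z=(1,z,\dots,z^4)$ and

$$\mathcal F=\big\{l+cv_z+c'v_{z'}:\ l\in\{-2m,\dots,2m\}^5,\ c,c',z,z'\in\mathbb F_q\big\}\subset\mathbb F_q^5 .$$

This set is symmetric, contains zero, and has at most $(4m+1)^5q^4<q^5$ elements. Choose $v\notin\mathcal F$, and put $u_f=\cos(2\pi\sum_iv_if_i/q)$. Then $\sum_fu_f=0$. Since $q$ is odd, $|u_f|\ge1/q$, so the nonzero entries of $\theta^\pm$ are at least $1/(64q^6)\ge1/(64s^2)$.

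Fix an outcome with $Z=z$ and a real polynomial $P$ of degree at most $m$. On each set $\{f:f(z)=c\}$, the function $f\mapsto P(X^{(f)})$ agrees with a trigonometric polynomial with frequencies in $\{-m,\dots,m\}^5$. The indicator of that set has frequencies in $\mathbb F_qv_z$. For two outcomes and two such polynomials $P_1,P_2$, the function $f\mapsto P_1(X^{(f)})P_2(X'^{(f)})$ thus has all its frequencies in $\mathcal F$. It is therefore orthogonal to $u$.

Let $(h_i)$ be the orthonormal Hermite polynomials, and put

$$\Phi^\circ(x)=\sum_{i=1}^mh_i(x)\,\mathbb E[h_i(G)\Phi(G)].$$

The preceding paragraph proves (11) for this map.

*Approximation error.* By Bochner's theorem, $\psi(x,x')=\mathbb E_\omega e^{\mathrm i\omega(x-x')}$ for a real random variable $\omega$. Since $|\mathbb E_G\,h_i(G)e^{\mathrm i\omega G}|^2=e^{-\omega^2}\omega^{2i}/i!$, we have

$$\sigma^2=\sum_{i>m}\mathbb E_\omega\frac{e^{-\omega^2}\omega^{2i}}{i!}=\mathbb P(\nu>m),$$

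where, given $\omega$, the variable $\nu$ is Poisson with mean $\omega^2$.

If $\psi$ is infinitely differentiable, then $\omega$ has moments of all orders, and so does $\nu$. Hence $\sigma$ decays faster than every power of $m$. For a Gaussian kernel, $\omega$ is normal, so $\nu$ has a finite exponential moment and $\sigma\le Ce^{-cm}$. Lemma C.1 completes the proof. ∎
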